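# Minimax Optimal Sample Selection for Softmax Regression in Finite and Infinite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Liu, Ye, Lian, Yao and Zhang derived optimal sampling ratios for coreset selection and active learning in softmax regression. Their theorem compares nonadaptive sampling rules for one estimator, the inverse-probability-weighted likelihood. It requires a fixed dimension and an invertible Hessian.

We remove these restrictions. For every known feature distribution with compact support in a Hilbert space, we determine the minimax excess cross-entropy over a norm ball up to a factor $1+o(1)$, both locally and globally. The minimum is over all adaptive rules for sampling from a large pool and over all predictors. No condition on eigenvalue decay is needed, and one three-stage procedure attains the local bound at every interior parameter.

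For Sobolev kernels we compute the constant and the optimal ratios. In active learning, the ridge version of the earlier uncertainty score converges to the optimal ratio. In binary coreset selection, the optimal ratio is obtained by rounding the prediction error in that score to zero or one.

## 1 Introduction

When training or labeling is expensive, one would like to learn from a few well-chosen examples. In *coreset selection*, the chance of selecting an example may depend on its input and its label. In *active learning*, it may depend on the input only. In both tasks we ask how small the test loss can be after $r$ selections.

Lin et al. [1] study this question for softmax regression. Let $g$ be the score of one example and $H$ the Hessian of the loss. Their Theorem 1 shows that the leading term of the excess loss of the inverse-probability-weighted estimator is minimized by

$$
\pi(x,y)\propto\|H^{-1/2}g\|\quad\text{and}\quad \pi(x)\propto\big(\mathbb E[\|H^{-1/2}g\|^2\mid x]\big)^{1/2} \tag{1}
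$$

in the two tasks. The resulting method, COPS, is carried over to neural networks by an appeal to the neural tangent kernel.

This leaves two questions. First, a different estimator or an adaptive rule might do better. Second, for an infinite-dimensional kernel $H$ has no bounded inverse, so the theorem does not apply. The bias can then be as large as the variance, and the sampling rule must be optimized together with the regularization. We answer both questions.

- **Exact minimax risk.** Theorem 1 shows that, in each task, the minimax risk is asymptotically the value of a convex program. It covers every continuous kernel on a compact metric space. The ratios (1) correspond to one feasible point of the finite-dimensional program.
- **An optimal procedure.** Algorithm 1 attains this value without knowing the true parameter. Its guarantee concerns the expected excess loss itself, rather than a limiting variance.
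- **Explicit ratios.** Theorem 2 solves the program for Sobolev kernels, for multiclass active learning and for binary coreset selection.

The results are asymptotic and assume a well-specified model. They treat the input distribution and a bound on the parameter norm as known.

## 2 Related Works

**Statistical Subsampling Methods.** Optimal probabilities for weighted estimators in fixed dimension were derived in [1–4]. Conditional likelihood improves on weighting for a given sampling rule [5, 6]. Kolossov, Montanari and Tandon [7] show that unbiased weighting can lose an unbounded factor. The closest infinite-dimensional result we know is that of Vayness and Sangnier [8]. They optimize the trace of a limiting covariance for a weighted kernel estimator whose ridge penalty has a positive limit. Their target is therefore the regularized minimizer, and their comparison is among sampling rules for that estimator.

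**Active Learning.** In fixed dimension, Chaudhuri et al. [9] attain the optimal Fisher information ratio by a two-stage likelihood method. Fu and Ning [10] obtain minimax rates, up to logarithmic factors, for imbalanced logistic regression. The fixed-dimensional active learning case of our theorem is essentially known from [9] and classical optimal design. Our formulation of design as norm minimization follows an idea of Elfving [11].

**Sharp Minimax Estimation.** Pinsker [12] found the exact asymptotic risk over ellipsoids in Gaussian noise. Efromovich [13, 14] obtained sharp constants for Sobolev regression, including general response distributions and sequential design. These are the closest precedents for the active learning part of Theorem 2. For linear models with a given design whose covariance need not commute with the loss, [15, 16] characterize the minimax risk up to constant factors. Our lower bound uses the same duality between linear estimators and priors, together with the van Trees argument [17]. We are not aware of an earlier exact result for arbitrary kernels with an optimized design, or for label-dependent selection in infinite dimension.

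## 3 Theoretical Analysis

**Notation.** Let $\mathcal H\neq\{0\}$ be a separable real Hilbert space and $\mathbb H=\mathcal H^K$. For $\theta\in\mathbb H$, $x\in\mathcal H$ and $v\in\mathbb R^K$, write $\theta^\top x=(\langle\theta_k,x\rangle)_{k=1}^K$ and $v\otimes x=(v_1x,\dots,v_Kx)$. The operator $ab^\top$ maps $\theta$ to $\langle b,\theta\rangle a$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $|\cdot|$ is the Euclidean norm. The letter $\kappa$ denotes a positive constant that depends only on the model and may change between lines.

### 3.1 Optimal Sampling in Softmax Regression with Arbitrary Features

The input $x$ has law $\rho$, and the label $y\in\{0,\dots,K\}$ has probabilities

$$
p_k(\beta;x)=\frac{e^{\langle\beta_k,x\rangle}}{\sum_{l=0}^Ke^{\langle\beta_l,x\rangle}},\qquad\beta_0=0 .
$$

Write $\mathcal D_\beta$ for the joint law and $\mathbb E_\beta$ for its expectation. Put $\delta(y)=(\mathbf 1\{y=k\})_{k=1}^K$, and define

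$$
s=\delta(y)-(p_k)_{k=1}^K,\quad \phi=\mathbb E_\beta[ss^\top\mid x],\quad g=s\otimes x,\quad H_\beta=\mathbb E_\beta[gg^\top],\quad S_\beta=H_\beta^{1/2}.
$$

**Assumption 1.** The law $\rho$ is known, and its support $\mathcal X\subset\mathcal H$ is compact.

**Assumption 2.** The true parameter lies in $\Theta=\{\beta\in\mathbb H:\|\beta\|\le B\}$, with $B>0$ known.

Without loss of generality, the span of $\mathcal X$ is dense in $\mathcal H$. In finite dimension, compactness means bounded features, a condition also used in Lemma 5 of [1]. For a probability measure $q$ on $\mathcal X$, let $\|\theta\|_q^2=\mathbb E_q|\theta^\top x|^2$. Also let

$$
|\theta|_\infty=\sup_{x\in\mathcal X}|\theta^\top x|,\qquad U_\varepsilon(\beta^\circ)=\{\beta\in\Theta:|\beta-\beta^\circ|_\infty\le\varepsilon\}.
$$

A *procedure* runs for $r$ rounds. In round $i$ it chooses an integrable ratio $\pi_i\ge0$ with positive mean, as a measurable function of its earlier observations and a random seed. It then observes

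$$
(x_i,y_i)\sim \pi_i\,d\mathcal D_\beta\big/\mathbb E_\beta\pi_i. \tag{2}
$$

This is the large-pool limit of sampling in proportion to $\pi_i$; see Section 3.3. The learner sees only the selected labels, since otherwise it could fit the full data. At the end it outputs any conditional distribution $\hat p(\cdot\mid x)$. Its risk is the expected excess cross-entropy

$$
R_r(\beta)=\mathbb E\int{\rm KL}\big(p(\beta;x)\,\|\,\hat p(\cdot\mid x)\big)\,\rho(dx).
$$

For each task we define a linear space $\mathcal W_\beta$ of integrable functions $w(x,y)\in\mathbb H$, a local cost $c_\beta(w;x)$, and a total cost $C_\beta(w)=\int c_\beta(w;x)\rho(dx)$.

**Coreset Selection.** Ratios may depend on $(x,y)$, and

$$
\mathcal W_\beta=\{w:\mathbb E_\beta w=0\},\qquad c_\beta(w;x)=\mathbb E_\beta[\|w\|\mid x],\qquad \pi_w=\frac{\|w(x,y)\|}{C_\beta(w)}.
$$

**Active Learning.** Ratios depend on $x$ only, and

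$$
\mathcal W_\beta=\{w:\mathbb E_\beta[w\mid x]=0\},\qquad c_\beta(w;x)=\big(\mathbb E_\beta[\|w\|^2\mid x]\big)^{1/2},\qquad \pi_w=\frac{c_\beta(w;x)}{C_\beta(w)}.
$$

In both tasks, if $C_\beta(w)>0$ then, with the convention $0/0=0$,

$$
\mathbb E_\beta\pi_w=1,\qquad \mathbb E_\beta\big[\|w\|^2/\pi_w\big]=C_\beta(w)^2. \tag{3}
$$

Put $A_\beta(w)=\mathbb E_\beta[wg^\top]$ and consider the convex program

$$
V_r(\beta,b)=\inf_{w\in\mathcal W_\beta}\frac12\left\{b^2\|S_\beta-A_\beta(w)\|_{\rm op}^2+\frac{C_\beta(w)^2}{r}\right\}. \tag{4}
$$

Finally, let $b(\beta)=(B^2-\|\beta\|^2)^{1/2}$ and $V_r(\beta)=V_r(\beta,b(\beta))$.

**Theorem 1 (Minimax optimal sampling).** *Under Assumptions 1 and 2, the following hold for both tasks.*

*(a) For every sequence of procedures, every $\beta^\circ$ with $\|\beta^\circ\|<B$, and every $\varepsilon>0$,*

$$
\liminf_{r\to\infty}\ \sup_{\beta\in U_\varepsilon(\beta^\circ)}\frac{R_r(\beta)}{V_r(\beta^\circ)}\ge1 .
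$$

*(b) Algorithm 1 satisfies, for every such $\beta^\circ$,*

$$
\lim_{\varepsilon\downarrow0}\ \limsup_{r\to\infty}\ \sup_{\beta\in U_\varepsilon(\beta^\circ)}\frac{R_r(\beta)}{V_r(\beta^\circ)}=1 .
$$

*(c) The global minimax risk, also attained by Algorithm 1, is*

$$
\inf_{\rm procedures}\ \sup_{\beta\in\Theta}R_r(\beta)=(1+o(1))\sup_{\beta\in\Theta}V_r(\beta).
$$

Thus the optimal sampling ratio is $\pi_w$ for a near-minimizer $w$ of (4). The proof is in Appendix A.1. The next corollary relates the theorem to [1].

**Corollary 1 (Finite dimension).** *If $\dim\mathcal H<\infty$ and $\|\beta\|<B$, then*

$$
\lim_{r\to\infty}2rV_r(\beta)=\inf\{C_\beta(w)^2:w\in\mathcal W_\beta,\ A_\beta(w)=S_\beta\}\le C_\beta(H_\beta^{-1/2}g)^2 .
$$

*In each task, the ratio of the right side to the left side can be arbitrarily large.*

The choice $w=H^{-1/2}g$ gives exactly the ratios (1). Its cost $C^2/(2r)$ is the large-pool form of the optimum in [1], once the factor $1/2$ from Taylor's formula is included.

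**Intuition of the optimal sampling ratio.** Suppose that the truth is $\beta+\theta$ and that we sample with ratio $\pi$. To first order, the average of $w/\pi$ has mean $A_\beta(w)\theta$, and the excess loss is half the squared error in estimating $S_\beta\theta$. The first term of (4) is the worst squared bias over $\|\theta\|\le b$. The second is the variance under the best ratio for $w$, found by the same Cauchy–Schwarz step as in [1].

A proof must overcome two obstacles. The least favorable prior has to stay inside the ball although nothing is assumed about the spectrum. For this we show that the dual of (4) has nearly optimal solutions with uniformly small singular values. The linearization error must also be negligible, even if the sampling distribution is far from $\rho$. Under the ratio $\pi_w$, this error is at most a constant times $C(w)$ times the *squared* error of a pilot estimate. Compactness makes that squared error $o(r^{-1/2})$, uniformly over sampling distributions.

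### 3.2 A procedure that attains the optimal risk

Let $\Sigma_q=\mathbb E_q[xx^\top]$ and

$$
h(\lambda)=\sup_q\lambda\operatorname{Tr}\big(\Sigma_q(\Sigma_q+\lambda)^{-1}\big),
$$

where $q$ ranges over probability measures on $\mathcal X$. Set

$$
\eta_r=\max\{h(r^{-1/2})^{1/3},r^{-1/7}\},\qquad m=\lceil\eta_rr\rceil,\qquad\lambda_r=\eta_rr^{-1/2},
$$

$$
\varepsilon_r=\sup\{|\theta|_\infty:\|\theta\|\le2B,\ \|\theta\|_\rho^4\le\eta_r\}.
$$

By Lemma 1, $\eta_r\to0$ and $\varepsilon_r\to0$, and $\Theta$ has a finite $\varepsilon_r$-net for $|\cdot|_\infty$. Fix such a net, and take $r$ large enough that $2m<r$.

Given $m$ samples with inputs drawn from $q$, and a nonempty closed convex set $\mathcal C\subset\Theta$, define the pilot estimate

$$
{\rm Pilot}(q,\mathcal C)=\arg\min_{\beta\in\mathcal C}\Big\{\mathbb E_q\log\Big(1+\sum_{k=1}^Ke^{\langle\beta_k,x\rangle}\Big)-\frac1m\sum_{i=1}^m\langle\delta(y_i)\otimes x_i,\beta\rangle+\lambda_r\|\beta\|^2\Big\}.
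$$

The *transport* of $w\in\mathcal W_\beta$ to another parameter $\beta'$ is

$$
w'(x,y)=\bar w(x)+\frac{p_y(\beta;x)}{p_y(\beta';x)}\big(w(x,y)-\bar w(x)\big),\qquad\bar w(x)=\mathbb E_\beta[w\mid x]. \tag{5}
$$

**Algorithm 1.**

1. Draw $m$ samples with $\pi\equiv1$, and round ${\rm Pilot}(\rho,\Theta)$ to a nearest net point $\beta^{\rm net}$. Let $\mathcal C=U_{2\varepsilon_r}(\beta^{\rm net})$, and let $\tilde\beta$ be the element of $\mathcal C$ with the smallest Hilbert norm. Choose a bounded $\tilde w\in\mathcal W_{\tilde\beta}$ of positive cost that attains $V_r(\tilde\beta)$ within $r^{-2}$.

2. Draw $m$ samples with $\pi(x)=c_{\tilde\beta}(\tilde w;x)$. Let $q$ be the law of their inputs, and put $\check\beta={\rm Pilot}(q,\mathcal C)$. Transport $\tilde w$ to $\check w\in\mathcal W_{\check\beta}$.

3. Draw the remaining $r'=r-2m$ samples with ratio $\pi_{\check w}$, and compute
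$$
\hat\xi=A_{\tilde\beta}(\tilde w)(\check\beta-\tilde\beta)+\frac1{r'}\sum_{i=1}^{r'}\frac{\check w(x_i,y_i)}{\pi_{\check w}(x_i,y_i)}.
$$
Output the softmax model with parameter $\bar\beta=\arg\min_{\beta\in\mathcal C}\|S_{\tilde\beta}(\beta-\tilde\beta)-\hat\xi\|$.

The choice of $\tilde w$ is possible because truncation and recentering show that bounded functions are dense in $\mathcal W_{\tilde\beta}$. One choice is fixed for each of the finitely many net points, so no measurable selection is needed.

### 3.3 Sampling from a finite pool

**Proposition 1.** *Suppose that every ratio used by a procedure satisfies $\pi_i\le\Lambda\,\mathbb E_\beta\pi_i$. Run it on a pool of $n\ge r$ independent samples from $\mathcal D_\beta$, drawing with replacement in proportion to $\pi_i$. Then the law of the selected samples is at least $1-r^2(\Lambda+1)/n$ times their law under (2).*

The lower bounds therefore hold for such procedures when $r^2\Lambda=o(n)$. Algorithm 1 satisfies the hypothesis with some finite $\Lambda_r$. Its loss is bounded and $V_r(\beta^\circ)$ is at least of order $1/r$, so its guarantees hold when $r^3\Lambda_r=o(n)$. Alternatively, rejection sampling implements it exactly from a stream, using at most $r\Lambda_r$ examples on average.

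## 4 Explicit Sampling Ratios for Sobolev Kernels

Let the raw input $t$ lie on the torus $\mathbb T^D=(\mathbb R/\mathbb Z)^D$, with a continuous positive density $\rho(t)$. Write $e_l(t)=e^{2\pi i\,l\cdot t}$. Let $x$ be the canonical feature vector of the kernel

$$
k(t,t')=\sum_{l\in\mathbb Z^D}\mu_le_l(t-t'),\qquad \mu_l=\mu_{-l}>0,\qquad |l|^{2\nu}\mu_l\to1\ \text{ as }|l|\to\infty,
$$

where $\nu>D/2$. After scaling, this includes the periodic Matérn kernels. Put

$$
\alpha=\frac D{2\nu}\in(0,1),\qquad c_\alpha=\frac{v_D}{(1+\alpha)(1+2\alpha)},
$$

where $v_D$ is the volume of the unit ball of $\mathbb R^D$.

Fix $\beta^\circ$ with $b=b(\beta^\circ)>0$, and evaluate $p$, $\phi$ and $H$ there. For $K=1$, let $y_-(t)$ be the less likely label, with ties resolved as $0$.

**Theorem 2 (Explicit optimal sampling).** *Define $\gamma$ and $\pi^*$ as follows, with $\pi^*$ normalized to have mean one.*

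*(a) For coreset selection with $K=1$,*

$$
\gamma=\frac{(\rho\phi)^{(1+\alpha)/2}}{\max(p_0,p_1)},\qquad \pi^*(t,y)\propto\mathbf 1\{y=y_-(t)\}\,(\rho\phi)^{(\alpha-1)/2}.
$$

*(b) For active learning with any $K$,*

$$
\gamma=\rho^{(1+\alpha)/2}\sqrt{\operatorname{Tr}(\phi^\alpha)},\qquad\pi^*(t)\propto\rho^{(\alpha-1)/2}\sqrt{\operatorname{Tr}(\phi^\alpha)}.
$$

*In each case, with $\Gamma=\int\gamma(t)\,dt$,*

$$
V_r(\beta^\circ)=(1+o(1))\,\frac{1+\alpha}2\Big(\frac{b^2}\alpha\Big)^{\frac\alpha{1+\alpha}}\Big(\frac{c_\alpha\Gamma^2}r\Big)^{\frac1{1+\alpha}}. \tag{6}
$$

*This value is attained, up to a factor $1+o(1)$, by functions $w_r$ with $\pi_{w_r}\to\pi^*$ in $L^1$.*

*(c) Let $c_0=\int_{\mathbb R^D}(1+|\omega|^{2\nu})^{-1}d\omega$. For every symmetric $K\times K$ matrix $\Omega$, uniformly in $t$,*

$$
\lim_{\lambda\downarrow0}\lambda^\alpha\operatorname{Tr}\big((\Omega\otimes xx^\top)(H+\lambda)^{-1}\big)=c_0\operatorname{Tr}\big(\Omega(\rho\phi)^{\alpha-1}\big).
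$$

Part (c) is a matrix-valued periodic version of the leverage score asymptotics of Pauwels, Bach and Vert [18]. It lets us compare $\pi^*$ with (1) after replacing $H$ by $H+\lambda$.

For active learning, take $\Omega=\phi$. The regularized ratio (1) then converges to $\pi^*$. So although (1) can be far from optimal in finite dimension, for these kernels it identifies the limiting optimal ratio among all adaptive procedures.

For binary coreset selection, take $\Omega=s^2$. The regularized ratio converges to a multiple of $|y-p_1|(\rho\phi)^{(\alpha-1)/2}$. The ratio $\pi^*$ rounds $|y-p_1|$ to zero or one, and so concentrates on misclassified examples. Access to labels during selection multiplies $\gamma$ by $\sqrt{\min(p_0,p_1)/\max(p_0,p_1)}$.

## 5 Conclusion

The program (4) gives the exact first-order risk of sample selection in softmax regression for any compactly supported features. It extends the optimality theorem of [1] to all estimators, adaptive sampling and infinite dimension. We have not treated misspecification, unknown $\rho$ or $B$, or pools of size comparable to $r$. An efficient implementation of Algorithm 1 and an empirical study also remain to be done.

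## A Proofs of main results

### A.1 Proof of Theorem 1

**Part 1. The lower bound.** The supremum in (a) increases with $\varepsilon$. It therefore suffices to prove a lower bound that tends to one as $\varepsilon\downarrow0$. Write $S=S_{\beta^\circ}$, $\phi^\circ=\phi(\beta^\circ;\cdot)$, $b=b(\beta^\circ)$ and $V_r=V_r(\beta^\circ)$.

*Reduction to quadratic loss.* Let $\hat f(x)$ be the logit vector of $\hat p(\cdot\mid x)$. Set $T(x)=\hat f(x)$ if it is finite and $|\hat f(x)-\beta^{\circ\top}x|\le\sqrt\varepsilon$. Otherwise set $T(x)=\beta^{\circ\top}x$. For small $\varepsilon$ and $\beta\in U_\varepsilon(\beta^\circ)$,

$$
{\rm KL}\big(p(\beta;x)\|\hat p(\cdot\mid x)\big)\ge\tfrac12e^{-2\sqrt\varepsilon}\,\big|(\phi^\circ)^{1/2}(T(x)-\beta^\top x)\big|^2 .
$$

In the first case this follows from Taylor's formula and (14). In the second case, $\hat f(x)$ is infinite or at distance at least $\sqrt\varepsilon/2$ from $\beta^\top x$. Convexity in $\hat f$ makes the left side at least $\varepsilon/\kappa$, while the right side is at most $\varepsilon^2$.

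The map $\theta\mapsto(\phi^\circ)^{1/2}\theta^\top x$ into $L^2(\rho;\mathbb R^K)$ has a polar decomposition $JS$, where $J$ is a partial isometry. The bounded estimator $\hat\xi=J^*((\phi^\circ)^{1/2}T)$ thus satisfies

$$
R_r(\beta)\ge\tfrac12e^{-2\sqrt\varepsilon}\,\mathbb E\|\hat\xi-S\beta\|^2,\qquad\beta\in U_\varepsilon(\beta^\circ). \tag{7}
$$

*The prior.* Take the finite-rank operator $Z=Z_r$ of Lemma 6, with singular value decomposition $Z=\sum_jz_ju_jv_j^\top$ and $z_j>0$. Fix $0<b_1<b$. Let $\theta=\sum_j\theta_ju_j$ have independent centered Gaussian coordinates with variances

$$
\tau_j=\frac{b_1^2z_j}{\|Z\|_1+\|Z\|_{\rm op}^{1/2}} .
$$

Since $\|Z\|_{\rm op}\to0$ and $\|Z\|_1\le b$, we have

$$
\sum_j\tau_j\le b_1^2,\qquad\max_j\tau_j\to0,\qquad\sum_jz_j^2/\tau_j=\|Z\|_1^2/b_1^2+o(1).
$$

Hence ${\rm Var}(\|\theta\|^2)\to0$, and $\langle\theta,a\rangle\to0$ in probability for each fixed $a$. Finite nets of $\mathcal X$ then give $|\theta|_\infty\to0$ in probability. Also $\|\beta^\circ+\theta\|^2\le\|\beta^\circ\|^2+b_1^2+o_P(1)$. So, for a sufficiently small fixed $\eta>0$, the set

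$$
\mathcal G=\{\theta:\|\beta^\circ+\theta\|\le B-\eta,\ |\theta|_\infty\le\varepsilon/2\}
$$

has probability tending to one. Its closed $\eta$-neighborhood lies in $U_\varepsilon(\beta^\circ)-\beta^\circ$.

Let $\chi=(1-{\rm dist}(\cdot,\mathcal G)/\eta)_+$. Our prior density $\varpi$ is the Gaussian density multiplied by $\chi^2$ and renormalized. The normalizing constant tends to one, and $\beta=\beta^\circ+\theta$ lies in $U_\varepsilon(\beta^\circ)$ almost surely.

We have $\partial_j\log\varpi=-\theta_j/\tau_j+2\partial_j\chi/\chi$ and $|\nabla\chi|\le1/\eta$. Minkowski's inequality gives

$$
\begin{aligned}
\sum_jz_j^2\,\mathbb E(\partial_j\log\varpi)^2&\le(1+o(1))\Big[\Big(\sum_j\frac{z_j^2}{\tau_j}\Big)^{1/2}+\frac{2\|Z\|_{\rm op}}\eta\Big]^2\\
&=\frac{\|Z\|_1^2}{b_1^2}+o(1).
\end{aligned} \tag{8}
$$

*The information in the data.* Given the seed, the likelihood is

$$
\prod_{i=1}^r\frac{\pi_i(x_i,y_i)\,p_{y_i}(\beta;x_i)}{\mathbb E_\beta\pi_i}.
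$$

Its score is $\dot\ell=\sum_i(g_i-\mathbb E[g_i\mid\text{past}])$, a sum of bounded martingale differences. By Lemma 5, for $\beta\in U_\varepsilon(\beta^\circ)$,

$$
\mathbb E\|Z^*\dot\ell\|^2\le r\sigma_\beta(Z)^2\le e^{4\varepsilon}r\sigma_{\beta^\circ}(Z)^2. \tag{9}
$$

*The van Trees step.* The prior is Lipschitz and compactly supported. Integration by parts in each $\theta_j$ gives, under the joint law of the parameter and the data,

$$
\operatorname{Tr}(ZS)=\sum_jz_j\langle v_j,Su_j\rangle=\mathbb E\Big\langle\hat\xi-S\beta,\ \sum_jz_jv_j\,\partial_j\log\varpi+Z^*\dot\ell\Big\rangle .
$$

The two terms in the second argument are uncorrelated, because $\mathbb E[\dot\ell\mid\theta]=0$. Cauchy–Schwarz, (8), (9) and Lemma 6 now yield

$$
(2-o(1))V_r\le\mathbb E\|\hat\xi-S\beta\|^2\,\big(\max\{b^2/b_1^2,e^{4\varepsilon}\}+o(1)\big).
$$

Combine this with (7). Letting $r\to\infty$, then $b_1\uparrow b$, and then $\varepsilon\downarrow0$ proves (a).

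**Part 2. The upper bound.** We show that Algorithm 1 satisfies, uniformly in $\beta\in\Theta$,

$$
R_r(\beta)\le(1+o(1))\sup_{\beta'\in U_{4\varepsilon_r}(\beta)}V_r(\beta')+o(1/r). \tag{10}
$$

By Lemma 4 and Markov's inequality, the first pilot is within $\varepsilon_r$ of $\beta$ in $|\cdot|_\infty$, except with probability at most $\kappa\eta_r/r$. The output always lies in $\Theta$, so the exceptional event contributes $o(1/r)$.

Condition on a first stage for which $\beta\in\mathcal C$. The $|\cdot|_\infty$-diameter of $\mathcal C$ is at most $4\varepsilon_r$. By (14) and Lemma 2, probabilities, Hessians and transported local costs at different points of $\mathcal C$ agree up to factors $1+o(1)$.

Since $\tilde\beta$ is the projection of the origin onto $\mathcal C$, we have $\langle\tilde\beta,\beta-\tilde\beta\rangle\ge0$. Therefore

$$
\|\beta-\tilde\beta\|^2\le\|\beta\|^2-\|\tilde\beta\|^2\le b(\tilde\beta)^2. \tag{11}
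$$

Write $S=S_{\tilde\beta}$, $C=C_{\tilde\beta}(\tilde w)$, $\pi=\pi_{\check w}$ and $\Delta=\beta-\check\beta$. By Lemma 2, $A:=A_{\tilde\beta}(\tilde w)=A_{\check\beta}(\check w)$. Condition also on the second stage. As all logits are bounded,

$$
\frac{p_y(\beta;x)}{p_y(\check\beta;x)}=1+\langle g(\check\beta;x,y),\Delta\rangle+O(|\Delta^\top x|^2)=1+O(|\Delta^\top x|).
$$

In both tasks, Lemma 2 and the definition of $q$ give

$$
\mathbb E_{\check\beta}[\|\check w\|\mid x]\,\rho(dx)\le\kappa C\,q(dx),\qquad\mathbb E_{\check\beta}[\pi\mid x]\,\rho(dx)\le\kappa\,q(dx).
$$

Using $\mathbb E_{\check\beta}\check w=0$ and $\mathbb E_{\check\beta}\pi=1$, we obtain

$$
\|\mathbb E_\beta\check w-A\Delta\|\le\kappa C\|\Delta\|_q^2,\qquad\|\mathbb E_\beta\check w\|\le\kappa C\|\Delta\|_q,\qquad|\mathbb E_\beta\pi-1|\le\kappa\|\Delta\|_q .
$$

Also $\mathbb E_\beta\pi=1+o(1)$. Each summand $\check w/\pi$ in the third stage therefore has mean

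$$
\frac{\mathbb E_\beta\check w}{\mathbb E_\beta\pi}=A\Delta+e,\qquad\|e\|\le\kappa C\|\Delta\|_q^2 .
$$

By (3), its second moment is $\mathbb E_\beta[\|\check w\|^2/\pi]/\mathbb E_\beta\pi=(1+o(1))C^2$. Consequently

$$
\hat\xi-S(\beta-\tilde\beta)=(A-S)(\beta-\tilde\beta)+\zeta+e,
$$

where $\zeta$ is conditionally centered and $\mathbb E\|\zeta\|^2\le(1+o(1))C^2/r$.

Averaging over the second stage, Lemma 4 gives $\mathbb E\|e\|^2\le\kappa\eta_r^2C^2/r$. By Minkowski's inequality, (11) and the choice of $\tilde w$,

$$
\begin{aligned}
\mathbb E\|\hat\xi-S(\beta-\tilde\beta)\|^2&\le(1+o(1))\Big(b(\tilde\beta)^2\|S-A\|_{\rm op}^2+\frac{C^2}r\Big)\\
&\le(2+o(1))\big(V_r(\tilde\beta)+r^{-2}\big).
\end{aligned}
$$

The vector $S(\bar\beta-\tilde\beta)$ is the projection of $\hat\xi$ onto the compact convex set $S(\mathcal C-\tilde\beta)$. Hence $\mathbb E\|S(\bar\beta-\beta)\|^2$ obeys the same bound. By Taylor's formula, the excess loss of $\bar\beta$ is at most $(\frac12+o(1))\|S(\bar\beta-\beta)\|^2$. This proves (10).

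Lemma 3(b) gives $V_r(\beta^\circ)\ge V_1(\beta^\circ)/r>0$, so the last term of (10) is negligible. Lemma 3(c) and part (a) now give (b).

**Part 3. The global risk.** The upper bound follows from (10). For the lower bound, fix $a>0$. By Lemmas 1(a) and 3(c), there are finitely many interior points $\beta^1,\dots,\beta^k$ such that

$$
\sup_\Theta V_r\le(1+a)\max_jV_r(\beta^j)\qquad\text{for all }r.
$$

Apply (a) at each of these points, and let $a\downarrow0$. ∎

### A.2 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Here $S=S_\beta$ is invertible, and $A(S^{-1}g)=S$. Thus $2rV_r$ is at most the stated infimum, which is finite. It follows that functions $w_r$ attaining (4) within $r^{-2}$ satisfy $A(w_r)\to S$. The function $SA(w_r)^{-1}w_r$ satisfies the constraint exactly and has cost at most $(1+o(1))C(w_r)$. This proves the limit.

For the gap, take $\mathcal H=\mathbb R$, $K=1$, $\beta=0$ and $0<a<1$. Let $x=1$ with probability $a^2$, and let $x=a$ otherwise. Then $|g|=x/2$ and $H\le a^2/2$, so $C(H^{-1/2}g)^2\ge1/2$ in both tasks. The function $w=4a^{-2}Sg\,\mathbf 1\{x=1\}$ has $A(w)=S$ and $C(w)^2=4H\le2a^2$. Let $a\downarrow0$. ∎

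*Proof of Proposition 1.* Condition on the seed, and normalize each ratio to have mean one. Fix $r$ distinct pool indices and their values $o_1,\dots,o_r$. These values determine $\pi_1,\dots,\pi_r$.

The conditional probability of selecting these indices in order is $\mathbb E\prod_i\pi_i(o_i)/P_i$, where $P_i$ is the sum of $\pi_i$ over the pool. We have $\mathbb EP_i\le n+r\Lambda$, and $\prod_iP_i^{-1}$ is jointly convex. Apply Jensen's inequality and sum over the at least $(n-r)^r$ choices of indices. The law of the selected samples then dominates their law under (2) multiplied by

$$
\Big(\frac{n-r}{n+r\Lambda}\Big)^r\ge1-\frac{r^2(\Lambda+1)}n.\qquad∎
$$

### A.3 Proof of Theorem 2

Identify $\mathbb H$ with the functions $f:\mathbb T^D\to\mathbb R^K$ for which $\|f\|^2=\sum_l|\hat f(l)|^2/\mu_l$ is finite. Write $L^2=L^2(dt;\mathbb R^K)$. The Fourier multiplier $\mu^{1/2}$ is an isometry from $L^2$ onto $\mathbb H$.

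The matrix function $W=\rho\phi$ is continuous and positive definite. By Lemma 3(a), we may take $Sf=W^{1/2}f\in L^2$ and let $w$ take values in $L^2$.

Put $G=\max(p_0,p_1)^2$ in case (a) and $G=\phi$ in case (b). In both cases $G$ commutes with $W$, and $\gamma^2=\operatorname{Tr}(W^{1+\alpha}G^{-1})$. Define $N\to\infty$ and $Q_r$ by

$$
Q_r=c_\alpha\Gamma^2N^D/r,\qquad b^2N^{-2\nu}=\alpha Q_r .
$$

Then (6) says that $2V_r=(1+\alpha+o(1))Q_r$.

We use the local Pinsker filter

$$
F_0(t,\omega)=\big(I-|\omega|^\nu W(t)^{-1/2}\big)_+ .
$$

Polar integration gives $\int(1-|\omega|^\nu)_+^2\,d\omega=c_\alpha$ and $\int|\omega|^\nu(1-|\omega|^\nu)_+\,d\omega=\alpha c_\alpha$. Diagonalizing $W$ and rescaling $\omega$ therefore gives

$$
\begin{gathered}
\int WF_0^2\,d\omega=c_\alpha W^{1+\alpha},\qquad\int|\omega|^\nu W^{1/2}F_0\,d\omega=\alpha c_\alpha W^{1+\alpha},\\
\int WF_0\,d\omega=(1+\alpha)c_\alpha W^{1+\alpha}.
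\end{gathered} \tag{12}
$$

Symbols and their operators $T_N$ are defined before Lemma 7.

**Part 1. Upper bound on $V_r$.** Fix a small $a>0$. Multiply $I-F_0$ by a continuous radial cutoff that vanishes near $\omega=0$, and then take a Fejér mean in $t$. This produces a symbol $F$ that equals $I$ near $\omega=0$, is supported in a ball independent of $a$, and satisfies

$$
\sup\|F-F_0\|_{\rm op}\le a,\qquad\|W^{1/2}(I-F)\|_{\rm op}\le(1+a)|\omega|^\nu .
$$

Set $A=W^{1/2}T_N(F)$. The assumption on $\mu_l$ gives, diagonal by diagonal in the Fourier basis,

$$
\big\|N^\nu T_N(I-F)\mu^{1/2}-T_N\big(|\omega|^{-\nu}(I-F)\big)\big\|_{\rm op}\to0 .
$$

Approximate $W^{1/2}$ uniformly by trigonometric polynomials and apply Lemma 7(a,b). As an operator from $\mathbb H$ to $L^2$,

$$
\|S-A\|_{\rm op}\le(1+a+o(1))N^{-\nu}.
$$

We can write $Af=\int\Psi(t)f(t)\,dt$, where $\Psi(t):\mathbb R^K\to L^2$ is given by

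$$
\Psi(t)v=W^{1/2}(\cdot)\sum_le_l(\cdot-t)F(t,l/N)v .
$$

Lemma 8 allows us to replace $W(\cdot)$ by $W(t)$ when computing its norm. Parseval's identity and (12) then give, uniformly in $t$,

$$
N^{-D}\|\Psi(t)G(t)^{-1/2}\|_F^2=c_\alpha\gamma(t)^2+O(a)+o(1). \tag{13}
$$

In case (b), take $w=\rho^{-1}\Psi\phi^{-1}s$. Then $\mathbb E[w\mid t]=0$, $A(w)=A$, and $\rho\,c(w;t)=\|\Psi G^{-1/2}\|_F$.

In case (a), let $p_-=\min(p_0,p_1)$ and $s_-(t)=s(t,y_-(t))$, so that $|s_-|=G^{1/2}\ge1/2$. Take

$$
w_0=\mathbf 1\{y=y_-\}\frac{\Psi}{\rho\,p_-s_-},\qquad w=w_0-\mathbb Ew_0 .
$$

Then $A(w)=A(w_0)=A$ and $\rho\,\mathbb E[\|w_0\|\mid t]=\|\Psi G^{-1/2}\|_F$. Moreover $\mathbb Ew_0=A(1/s_-)$ is $O(1)$, because $A$ is uniformly bounded on $L^2$. Centering therefore changes $w_0$ by $o(N^{D/2})$.

In both cases, twice the objective in (4) is at most $(1+\alpha+O(a)+o(1))Q_r$. By (13), the $L^1$ distance between $\pi_w$ and $\pi^*$ is $O(a)+o(1)$. Let $a$ tend to zero sufficiently slowly as $r\to\infty$.

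**Part 2. Lower bound on $V_r$.** Let

$$
z_0=\gamma^{-1}W^{1/2}F_0G^{-1},
$$

which is positive semidefinite. Take a symbol $z$, obtained as a Fejér mean of $z_0$, with $\sup\|z-z_0\|_{\rm op}\le a$. Define the finite-rank map $Z:L^2\to\mathbb H$ by

$$
(Zu)(t)=\sum_le_l(t)\,z(t,l/N)^\top\hat u(l).
$$

As a map into $L^2$, this is $T_N(z)^*$. Below, $\approx$ means equality up to a factor $1+O(a)+o(1)$. Riemann sums and (12) give

$$
\operatorname{Tr}(ZS)\approx(1+\alpha)c_\alpha\Gamma N^D,\qquad\sup_t\sum_l\|z(t,l/N)G(t)^{1/2}\|_F^2\approx c_\alpha N^D .
$$

The operator $N^{-\nu}\mu^{-1/2}T_N(z)^*-T_N(|\omega|^\nu z)^*$ has norm $o(1)$ and rank $O(N^D)$. Hence Lemma 7(c) and (12) give

$$
\|Z\|_1\approx\alpha c_\alpha\Gamma N^{D+\nu}.
$$

For every admissible $w$, Cauchy–Schwarz gives

$$
|\operatorname{Tr}(ZA(w))|\le\mathbb E\Big[\|w\|\Big(\sum_l|z(t,l/N)s|^2\Big)^{1/2}\Big]\le C(w)\sup_t\Big(\sum_l\|z(t,l/N)G^{1/2}\|_F^2\Big)^{1/2}.
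$$

The last step uses $s^2\le G$ in case (a), and conditional Cauchy–Schwarz in case (b).

Put $X=N^\nu\|S-A(w)\|_{\rm op}$ and $Y=C(w)/(c_\alpha\Gamma^2N^D)^{1/2}$. From

$$
\operatorname{Tr}(ZS)\le\|Z\|_1\|S-A(w)\|_{\rm op}+|\operatorname{Tr}(ZA(w))|
$$

we obtain $\alpha X+Y\ge1+\alpha-O(a)-o(1)$, uniformly in $w$. Twice the objective in (4) equals

$$
Q_r(\alpha X^2+Y^2)\ge Q_r\frac{(\alpha X+Y)^2}{1+\alpha}.
$$

Letting $r\to\infty$ and then $a\downarrow0$ proves (6).

**Part 3. The ridge scores.** Now let $N=\lambda^{-1/(2\nu)}$. Fix $t$ and a unit vector $v\in\mathbb R^K$. The quadratic form of $H$ is $\int f^\top Wf$. Let $H_0$ be the operator obtained by replacing $W$ with the constant matrix $W(t)$, and put

$$
f=(H+\lambda)^{-1}(v\otimes x),\qquad f_0=(H_0+\lambda)^{-1}(v\otimes x).
$$

Then $f_0=\sum_lh_le_l(\cdot-t)$ with $h_l=(W(t)+\lambda/\mu_l)^{-1}v$. These coefficients satisfy $|h_l|\le\kappa/(1+|l/N|^{2\nu})$. For bounded $l/N$, they differ from $(W(t)+|l/N|^{2\nu})^{-1}v$ by $o(1)$. Therefore

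$$
N^{-D}v^\top f_0(t)\to c_0\,v^\top W(t)^{\alpha-1}v,
$$

and Lemma 8 gives $\|(W-W(t))f_0\|_{L^2}=o(N^{D/2})$.

Since $W\succeq I/\kappa$ and $H\succeq H_0/\kappa$, we also have

$$
\|f\|_{L^2}^2\le\kappa\,v^\top f(t)\le\kappa\,v^\top f_0(t)=O(N^D).
$$

The resolvent identity now yields

$$
v^\top(f-f_0)(t)=\int f_0^\top(W(t)-W)f=o(N^D).
$$

All estimates are uniform in $t$. This proves (c) for $\Omega=vv^\top$, and linearity gives the general case. ∎

## B Supporting Lemmas

If two logit vectors are within distance $\varepsilon$, their probabilities and covariance matrices satisfy

$$
e^{-2\varepsilon}\le p'_y/p_y\le e^{2\varepsilon},\qquad e^{-2\varepsilon}\phi\preceq\phi'\preceq e^{2\varepsilon}\phi. \tag{14}
$$

The second statement follows from the first, because $v^\top\phi v=\min_c\sum_{y=0}^Kp_y(v_y-c)^2$ with $v_0=0$. Comparing with zero logits shows that $p_y\ge1/\kappa$ and $\phi\succeq I/\kappa$ on $\Theta\times\mathcal X$.

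**Lemma 1 (Compactness).**

*(a) Under $|\cdot|_\infty$, the set $\Theta$ is compact and the Hilbert norm is lower semicontinuous on it.*

*(b) $\sup\{|\theta|_\infty:\|\theta\|\le2B,\ \|\theta\|_\rho\le a\}\to0$ as $a\downarrow0$.*

*(c) The function $h$ is nondecreasing, and $h(\lambda)\to0$ as $\lambda\downarrow0$.*

*Proof.* A bounded sequence in $\mathbb H$ converges weakly if and only if it converges in $|\cdot|_\infty$. One direction uses finite nets of $\mathcal X$, and the other uses the density of its span. Weak compactness of balls gives (a).

If (b) failed, a weak limit would satisfy $\|\theta\|_\rho=0$ and $|\theta|_\infty>0$. This is impossible, because $\theta^\top x$ is continuous and $\mathcal X$ is the support of $\rho$.

For (c), each eigenvalue $u$ of $\Sigma_q$ contributes $\lambda u/(u+\lambda)$. This increases in $\lambda$ and is at most $\min(\lambda,u)$. Given $a>0$, the set $\mathcal X$ lies within distance $a$ of a subspace of some finite dimension $k$. For every $q$, the eigenvalues after the $k$th then sum to at most $a^2$. Thus $h(\lambda)\le k\lambda+a^2$. ∎

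**Lemma 2 (Transport).** *Let $|\beta-\beta'|_\infty\le\varepsilon$ and $w\in\mathcal W_\beta$. The function $w'$ in (5) lies in $\mathcal W_{\beta'}$, and*

$$
A_{\beta'}(w')=A_\beta(w),\qquad e^{-2\varepsilon}c_\beta(w;x)\le c_{\beta'}(w';x)\le e^{2\varepsilon}c_\beta(w;x).
$$

*Proof.* Fix $x$. By construction, $p'_y(w'_y-\bar w)=p_y(w_y-\bar w)$. Summing over $y$ shows that the conditional mean is preserved, so $w'\in\mathcal W_{\beta'}$. The same identity shows that

$$
\mathbb E_\beta[wg^\top\mid x]=\sum_yp_y(w_y-\bar w)(\delta(y)\otimes x)^\top
$$

is preserved.

For coreset selection, write $p'_yw'_y=p_yw_y+(p'_y-p_y)\bar w$. The upper bound follows from $\sum_y|p'_y-p_y|\le e^{2\varepsilon}-1$ and $\|\bar w\|\le c_\beta(w;x)$. For active learning, $\bar w=0$, and it follows from (14) and

$$
\sum_yp'_y\|w'_y\|^2=\sum_y\frac{p_y}{p'_y}\,p_y\|w_y\|^2.
$$

Transporting $w'$ back to $\beta$ returns $w$, which gives the lower bound. ∎

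**Lemma 3 (Properties of the program).**

*(a) Let $S'$ map $\mathbb H$ into a Hilbert space $\mathcal E$, with $S'^*S'=H_\beta$. The value (4) is unchanged if $S_\beta$ is replaced by $S'$ and $w$ takes values in $\mathcal E$.*

*(b) The quantity $rV_r(\beta,b)$ is a nondecreasing function of $rb^2$, and it is positive when $b>0$.*

*(c) For every $\beta\in\Theta$ and $a>0$, there are $\varepsilon>0$ and an interior point $\beta^\dagger$ such that $V_r(\beta')\le(1+a)V_r(\beta^\dagger)$ for all $r$ and all $\beta'\in U_\varepsilon(\beta)$. If $\|\beta\|<B$, one can take $\beta^\dagger=\beta$.*

*Proof.* For a bounded linear map $T$, we have $A(Tw)=TA(w)$ and $C(Tw)\le\|T\|_{\rm op}C(w)$. Applying this to the partial isometry in the polar decomposition of $S'$, and to its adjoint, proves (a).

Monotonicity in (b) is immediate from (4). Positivity follows from $S_\beta\ne0$ and $\|A(w)\|_{\rm op}\le\kappa C(w)$.

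For (c), suppose that $|\beta'-\beta^\dagger|_\infty\le\varepsilon'$. By (14), $S_{\beta'}=TS_{\beta^\dagger}$ for some $T$ with $\|T\|_{\rm op}\le e^{\varepsilon'}$. Transporting $w$ and then applying $T$ gives

$$
V_r(\beta')\le e^{6\varepsilon'}\max\{1,b(\beta')^2/b(\beta^\dagger)^2\}\,V_r(\beta^\dagger).
$$

By Lemma 1(a), $b(\cdot)$ is upper semicontinuous. Take $\beta^\dagger=\beta$ in the interior. On the boundary, take $\beta^\dagger=(1-\eta)\beta$ with $\eta$ small. ∎

**Lemma 4 (Pilot accuracy).** *For large $r$, uniformly over $q$, $\mathcal C$ and true parameters $\beta\in\mathcal C$,*

$$
\mathbb E\|{\rm Pilot}(q,\mathcal C)-\beta\|_q^4\le\kappa\eta_r^2/r .
$$

*Proof.* Let $\Delta$ be the error and $\lambda=\lambda_r$. Let $\xi$ be the average of $\delta(y_i)\otimes x_i$ minus its mean. Compare the pilot objective at its minimizer and at $\beta$. Since $\phi\succeq I/\kappa$,

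$$
\|\Delta\|_q^2/\kappa\le\langle\xi,\Delta\rangle+\lambda B^2.
$$

Put $\zeta=(\Sigma_q+\lambda)^{-1/2}\xi$, with the operator acting on each of the $K$ components. Then $\langle\xi,\Delta\rangle\le\|\zeta\|(\|\Delta\|_q^2+4\lambda B^2)^{1/2}$. It follows that

$$
\|\Delta\|_q^2\le\kappa(\|\zeta\|^2+\lambda).
$$

The vector $\zeta$ is an average of $m$ independent centered vectors. Each has second moment at most $h(\lambda)/\lambda$ and norm at most $\kappa/\sqrt\lambda$. Expanding the fourth moment gives

$$
\mathbb E\|\Delta\|_q^4\le\kappa\Big(\frac{h(\lambda)^2}{\lambda^2m^2}+\frac1{\lambda^2m^3}+\lambda^2\Big)\le\frac\kappa r\Big(\frac{h(r^{-1/2})^2}{\eta_r^4}+\frac1{\eta_r^5r}+\eta_r^2\Big).
$$

Each term in the last bracket is at most $\eta_r^2$. ∎

For a trace-class operator $Z$ on $\mathbb H$, define

$$
\sigma_\beta(Z)=\sup\{\operatorname{Tr}(ZA_\beta(w)):w\in\mathcal W_\beta,\ C_\beta(w)\le1\}.
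$$

**Lemma 5 (Information in one draw).** *Let $Q$ be the law (2) for any ratio allowed in the task. Then*

$$
\mathbb E_Q\|Z^*(g-\mathbb E_Qg)\|^2\le\sigma_\beta(Z)^2.
$$

*If $|\beta-\beta'|_\infty\le\varepsilon$, then $\sigma_\beta(Z)\le e^{2\varepsilon}\sigma_{\beta'}(Z)$.*

*Proof.* Normalize $\pi$ to have mean one, and call the left side $\mathcal I$. The function $w=\pi Z^*(g-\mathbb E_Qg)$ lies in $\mathcal W_\beta$. In active learning this uses $\mathbb E_\beta[g\mid x]=0$, which also gives $\mathbb E_Qg=0$.

We have $\operatorname{Tr}(ZA_\beta(w))=\mathcal I$, and Jensen's inequality gives $C_\beta(w)\le\sqrt{\mathcal I}$. Hence $\mathcal I\le\sigma_\beta(Z)\sqrt{\mathcal I}$. The second claim follows from Lemma 2. ∎

**Lemma 6 (A dual solution with small singular values).** *Fix $\beta\in\Theta$ and $b>0$. For large $r$ there are finite-rank operators $Z_r$ such that*

$$
\|Z_r\|_{\rm op}\to0,\qquad\frac{\|Z_r\|_1^2}{b^2}+r\sigma_\beta(Z_r)^2\le1,\qquad\operatorname{Tr}(Z_rS_\beta)\ge(1-o(1))\sqrt{2V_r(\beta,b)}.
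$$

*Proof.* We omit $\beta$ from the notation. The formula

$$
\mathcal N(T)=\inf_w\big(b^2\|T-A(w)\|_{\rm op}^2+C(w)^2/r\big)^{1/2}
$$

defines a continuous seminorm on the compact operators, which include $S$ and every $A(w)$. The dual of this space is the trace class. By the Hahn–Banach theorem, there is a trace-class $Z$ with

$$
\operatorname{Tr}(ZS)=\mathcal N(S)=\sqrt{2V_r},\qquad|\operatorname{Tr}(ZT)|\le\mathcal N(T)\ \text{ for all compact }T.
$$

In particular, for every compact $E$ and every $w$,

$$
\operatorname{Tr}(ZE)+\operatorname{Tr}(ZA(w))\le\big(b^2\|E\|_{\rm op}^2+C(w)^2/r\big)^{1/2}.
$$

Optimizing over $E$ and $w$ gives $\|Z\|_1^2/b^2+r\sigma(Z)^2\le1$.

This constraint survives the deletion of terms from the singular value decomposition $Z=\sum_jz_ju_jv_j^\top$. Indeed, deletion replaces $Z$ by $ZP$ for an orthogonal projection $P$. We have $\operatorname{Tr}(ZPA(w))=\operatorname{Tr}(ZA(Pw))$ and $C(Pw)\le C(w)$, so $\sigma(ZP)\le\sigma(Z)$.

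By Lemma 3(b), there are two cases.

*Case 1: $rV_r\to\infty$.* Put $a_r=(rV_r)^{-1/2}$, and delete the terms with $z_j>a_r$. There are at most $b/a_r$ of them. Lemma 5 with $\pi\equiv1$ gives $\|SZ\|_F^2\le\sigma(Z)^2\le1/r$. The change in $\operatorname{Tr}(ZS)$ is therefore at most

$$
\sum_{z_j>a_r}\|SZv_j\|\le\Big(\frac b{a_rr}\Big)^{1/2}=(b\,a_rV_r)^{1/2}=o(\sqrt{V_r}).
$$

The remaining operator has norm at most $a_r\to0$.

*Case 2: $rV_r$ has a finite positive limit.* Put $b_r=r^{-1/4}$. Since $rb_r^2\to\infty$, Lemma 3(b) gives $V_r(\beta,b_r)/V_r(\beta,b)\to1$. Apply the Hahn–Banach construction with $b_r$ in place of $b$. For large $r$, the resulting operator satisfies the required constraint, and $\|Z\|_{\rm op}\le\|Z\|_1\le b_r\to0$.

In either case, delete a sufficiently small tail of the singular value decomposition to obtain finite rank. ∎

For the last two lemmas, a *symbol* is a real $K\times K$ matrix function

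$$
a(t,\omega)=\sum_{\|j\|_\infty\le J}a_j(\omega)e_j(t)
$$

that is even in $\omega$ and has bounded, uniformly continuous coefficients. Define

$$
\widehat{T_N(a)f}(l)=\int\overline{e_l(t)}\,a(t,l/N)f(t)\,dt=\sum_ja_j(l/N)\hat f(l-j).
$$

This operator preserves real functions. The following facts are standard for matrices with slowly varying diagonals [19], and we include their proofs.

**Lemma 7.** *For symbols $a$ and $a'$, the following hold on $L^2$ as $N\to\infty$.*

*(a) Both $T_N(a)T_N(a')-T_N(aa')$ and $T_N(a)^*-T_N(a^\top)$ tend to zero in operator norm.*

*(b) $\limsup\|T_N(a)\|_{\rm op}\le\sup\|a\|_{\rm op}$.*

*(c) If $a$ has compact support, then $N^{-D}\|T_N(a)\|_1\to\iint\|a\|_1\,dt\,d\omega$.*

*Proof.* The operator $T_N(a)$ is a finite sum of shifts composed with the multipliers $a_j(l/N)$. By uniform continuity, the commutator of a fixed shift and such a multiplier tends to zero. This gives (a).

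Put $T=T_N(a)$. By (a), $(T^*T)^k-T_N((a^\top a)^k)\to0$ for each $k\ge1$. The symbol $(a^\top a)^k$ has at most $(4kJ+1)^D$ Fourier coefficients, each of norm at most $\sup\|a\|_{\rm op}^{2k}$. Taking $2k$th roots and letting $k\to\infty$ gives (b).

If $a$ has compact support, both $(T^*T)^k$ and $T_N((a^\top a)^k)$ have rank $O(N^D)$. Riemann sums then give

$$
N^{-D}\operatorname{Tr}\big((T^*T)^k\big)\to\iint\operatorname{Tr}\big((a^\top a)^k\big)\,dt\,d\omega.
$$

To obtain (c), approximate the square root uniformly on a bounded interval by polynomials without constant term. ∎

**Lemma 8.** *Let $h_l$ be vectors or matrices depending on $N$ and $t$. Suppose that, uniformly in $t$,*

$$
\sum_l\|h_l\|_F^2=O(N^D),\qquad\sum_l\|h_{l-j}-h_l\|_F^2=o(N^D)\ \text{ for each fixed }j.
$$

*Then, for every continuous matrix function $M$ and uniformly in $t$,*

$$
\Big\|(M(\cdot)-M(t))\sum_lh_le_l(\cdot-t)\Big\|_{L^2}^2=o(N^D).
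$$

*Proof.* For $M=e_jI$, Parseval's identity shows that the left side equals $\sum_l\|h_{l-j}-h_l\|_F^2$. The claim follows for trigonometric polynomials by linearity. Uniform approximation and the first hypothesis extend it to continuous $M$. ∎
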